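# A Short Convergence Proof for Single-Timescale Stochastic Nonconvex-Strongly-Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Yang, Wei, Ye and Wang (2020) introduced two single-loop, single-sample algorithms for the constrained nonconvex-strongly-concave minimax problems that arise in nonlinear temporal-difference (TD) learning. We give one short, elementary proof of their $O(\varepsilon^{-4})$ and $O(\varepsilon^{-3})$ sample complexities, in the same primal-dual metric. The proof treats both algorithms as inexact projected descent on a single function and needs no recursion for the dual error. Three of the four original theorems follow as stated, for a wider range of parameters. The fourth, on variance reduction with a fixed step size, is false as stated. We give a counterexample, and we recover the claimed rate by changing only the first $O(T^{2/3})$ step sizes.

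## 1 Introduction

Policy evaluation is a basic step in reinforcement learning, and TD learning is a standard way to perform it. With a smooth nonlinear model of the value function, gradient TD methods lead to the problem

$$\min_{\theta\in\Theta}\max_{\omega\in\Omega}\ \big\{F(\theta,\omega):=\mathbb E_{\xi}[f(\theta,\omega;\xi)]\big\},\tag{1}$$

where $F$ is nonconvex in $\theta$ and strongly concave in $\omega$ (NCSC). Qiu et al. (2020) proposed a momentum method and a variance-reduced method for (1). Both draw one sample per step and allow arbitrary closed convex constraints on each side.

Their analysis follows the moving maximizer $\omega^*(\theta_t)$. It imports the Lipschitz continuity of $\omega^*$ and the smoothness of $J=\max_\omega F$. It then proves a contraction of the dual iterate toward a frozen maximizer, corrects for the motion of that maximizer, and balances four coupled recursions, once for each algorithm. This paper addresses the following question:

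*Can the same guarantees be proved without following the maximizer over time?*

They can, and our contributions are as follows.

- We replace the dual recursion by an inequality at a single iterate: the distance to the maximizer is bounded by the current dual step and the gradient error. This makes each iteration an inexact descent step for $2J-F$. The proof uses neither the differentiability of $J$ nor the Lipschitz continuity of $\omega^*$.
- We prove one bound that covers both algorithms and all the step-size schedules. Section 6 contains the whole argument, which consists of three short lemmas and a telescoping sum.
- We show that the variance-reduced method with the original fixed step size can converge as slowly as $T^{-1/6}$. A short warm-up restores the rate $T^{-1/3}$, still with one sample per step.

Table 1 compares our argument with earlier analyses of momentum methods.

**Table 1.** Treatment of the dual error.

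| Paper | Setting | Dual error controlled by |
|---|---|---|
| Qiu et al. (2020) | Both sides constrained | Recursion for the distance to $\omega^*(\theta_t)$ |
| Guo et al. (2021) | Unconstrained primal, primal momentum only | Recursion for the same distance |
| Liu et al. (2023, App. D) | Compositional, dual Polyak–Łojasiewicz (PL) condition | Recursion for the gap $J-F$ |
| This paper | Both sides constrained | One inequality, no recursion |

**Related Work.** Distance recursions also underlie the analyses of Lin et al. (2020) and Huang et al. (2022). Potentials of the form $J+\tau(J-F)$ were used by Yang et al. (2020, 2022) for unconstrained alternating descent-ascent under a PL condition. These are the closest precedents for our potential. They were combined with variance reduction by Huang (2023) and Liu et al. (2023), and carried over to projected alternating steps by Kalogiannis et al. (2025). Ma et al. (2026) also view descent-ascent as joint minimization, using a different function in the deterministic unconstrained case.

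Our other tools have known origins too. Lemma 6.1 is an inexact form of the projection error bound for strongly monotone problems (Pang, 1987); see Zhang et al. (2020) for error bounds in minimax analysis. Lemma 6.3 merges the standard estimates for moving averages (Wang et al., 2017) and recursive momentum (Cutkosky and Orabona, 2019). We prove both lemmas in full. The simplification comes from pairing the weight $\tau=1$ with the error bound, which then gives both the descent inequality and the convergence of the dual iterate.

In minimization, the initial error of recursive momentum is often reduced by a large first batch (Tran-Dinh et al., 2022). Jiang et al. (2026) avoid that batch by using a decaying momentum weight with a fixed step size. Our warm-up rests on the same principle.

**Notation.** Norms are Euclidean, and $\mathcal P_C$ is the projection onto $C$. We write $z=(\theta,\omega)$ and $\nabla F=(\nabla_\theta F,\nabla_\omega F)$. Constants in $O(\cdot)$ may depend on the problem, the starting point and the fixed parameters, but not on $T$. The symbol $\tilde O$ also hides logarithms.

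## 2 Policy Evaluation with Smooth Function Approximation

Let $V_\theta$ be a smooth model of a policy's value function, and let $\rho$ be the discount factor. A sample $\xi=(x,\mathcal R,x')$ consists of a state drawn from the stationary distribution, the reward, and the next state. Put

$$f(\theta,\omega;\xi)=\big(\mathcal R+\rho V_\theta(x')-V_\theta(x)\big)\langle\nabla_\theta V_\theta(x),\omega\rangle-\tfrac12\langle\nabla_\theta V_\theta(x),\omega\rangle^2 .$$

Maximizing $F$ over all $\omega$ gives the projected Bellman error of Bhatnagar et al. (2009), up to normalization. The dual side is strongly concave when $\mathbb E[\nabla_\theta V_\theta\nabla_\theta V_\theta^\top]$ is uniformly positive definite. Nothing below depends on this special form.

## 3 Problem Formulation

We study (1) for nonempty closed convex sets $\Theta\subseteq\mathbb R^m$ and $\Omega\subseteq\mathbb R^n$, either of which may be unbounded. The samples $\xi_0,\xi_1,\dots$ are i.i.d. Define

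$$J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega),\qquad \omega^*(\theta)=\operatorname*{argmax}_{\omega\in\Omega}F(\theta,\omega).$$

The maximizer exists and is unique by strong concavity. The aim is to make $\theta_t$ nearly stationary and $\omega_t$ close to $\omega^*(\theta_t)$.

## 4 Single-Timescale Stochastic Algorithm for NCSC Optimization

Both algorithms of Qiu et al. maintain an estimate $q_t=(p_t,d_t)$ of $\nabla F(z_t)$. They start from a fixed $z_0\in\Theta\times\Omega$ and $q_0=\nabla f(z_0;\xi_0)$, and they move by

$$u_t=\mathcal P_\Theta(\theta_t-\gamma p_t)-\theta_t,\qquad v_t=\mathcal P_\Omega(\omega_t+\eta d_t)-\omega_t,\qquad z_{t+1}=z_t+\nu_t(u_t,v_t).\tag{2}$$

The iterates remain feasible when $0<\nu_t\le1$.

**Algorithm 1 (Momentum).** For $t=0,\dots,T-1$, apply (2) and set

$$q_{t+1}=(1-c_t)q_t+c_t\nabla f(z_{t+1};\xi_{t+1}),\qquad c_t=3\nu_t .$$

### 4.1 Theoretical Results

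**Assumptions.** We use the standing assumptions of Qiu et al., except that the infimum of $J$ need not be attained.

**Assumption 1 (Lower Bound).** $J^*:=\inf_\Theta J>-\infty$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz on $\Theta\times\Omega$.

**Assumption 3 (Strong Concavity).** For each $\theta\in\Theta$, the function $F(\theta,\cdot)+\frac\mu2\|\cdot\|^2$ is concave on $\Omega$, where $0<\mu\le L$. We write $\kappa=L/\mu$.

**Assumption 4 (Bounded Variance).** For each feasible $z$, we have $\mathbb E\nabla f(z;\xi)=\nabla F(z)$ and $\mathbb E\|\nabla f(z;\xi)-\nabla F(z)\|^2\le\sigma^2$.

**Convergence Metric.** We keep their primal-dual metric

$$\mathfrak M_t=\gamma^{-1}\|u_t\|+\|\nabla_\theta F(z_t)-p_t\|+L\|\omega_t-\omega^*(\theta_t)\| .$$

**Convergence Analysis.** Throughout the paper, the fixed parameters satisfy

$$0<\eta\le\frac1{4L},\qquad 0<\gamma\le\frac{\eta}{9\kappa^2},\qquad 0<a\le\frac13,\qquad b\ge1 .\tag{3}$$

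**Theorem 4.1 (Decaying Step Size).** *Suppose Assumptions 1–4 and (3) hold. Algorithm 1 with $\nu_t=a(t+b)^{-1/2}$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t=O\big(T^{-1/4}\sqrt{\log T}\big).$$

*Hence $\tilde O(\varepsilon^{-4})$ samples suffice for accuracy $\varepsilon$.*

**Theorem 4.2 (Fixed Step Size).** *Under the same hypotheses, Algorithm 1 with $\nu_t=a(T+b)^{-1/2}$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t=O\big(T^{-1/4}\big).$$

*Hence $O(\varepsilon^{-4})$ samples suffice.*

**Remark (Comparisons).** Qiu et al. require $\eta\le\mu/(4L^2)$, the same bound on $\gamma$, a value $a\in\{1/4,1/16\}$, and a sufficiently large $b\ge3$. These choices satisfy (3), so both of their theorems for Algorithm 1 are included.

## 5 Accelerated Single-Timescale Method for NCSC Optimization

The second algorithm evaluates each new sample at two consecutive iterates.

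**Algorithm 2 (Variance Reduction).** For $t=0,\dots,T-1$, apply (2) and set

$$q_{t+1}=(1-c_t)\big(q_t-\nabla f(z_t;\xi_{t+1})\big)+\nabla f(z_{t+1};\xi_{t+1}),\qquad c_t=6\nu_t^2 .$$

### 5.1 Theoretical Results

**Assumptions.** For this algorithm, Qiu et al. assume that every sample gradient is $L$-Lipschitz. The mean-square version is enough.

**Assumption 5 (Mean-Square Smoothness).** For all feasible $z,z'$, we have $\mathbb E\|\nabla f(z;\xi)-\nabla f(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Convergence Analysis.** We again treat an unknown horizon first and a known horizon second.

**Theorem 5.1 (Decaying Step Size).** *Suppose Assumptions 1–5 and (3) hold. Algorithm 2 with $\nu_t=\frac13(t+b)^{-1/3}$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t=O\big(T^{-1/3}\sqrt{\log T}\big).$$

*Hence $\tilde O(\varepsilon^{-3})$ samples suffice.*

**Theorem 5.2 (Fixed Step Size after a Warm-Up).** *Under the same hypotheses, Algorithm 2 with $\nu_t=\frac13\max\{(t+b)^{-1/2},(T+b)^{-1/3}\}$ satisfies*

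$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t=O\big(T^{-1/3}\big).$$

*Hence $O(\varepsilon^{-3})$ samples suffice.*

**Remark (Comparisons).** Theorem 5.1 includes the corresponding theorem of Qiu et al., which takes $\eta\le\mu/(6L^2)$ and a sufficiently large $b\ge256$. Their fourth theorem claims the rate $O(T^{-1/3})$ when $\nu_t=\frac13(T+b)^{-1/3}$ from the first step on. The schedule in Theorem 5.2 agrees with theirs once $t+b\ge(T+b)^{2/3}$. The next result, proved in the supplement, shows that their statement needs a correction.

**Proposition 5.3.** *Let $L=\mu=\sigma=1$ and fix any $\eta,\gamma,b$ satisfying (3). There is a problem, independent of $T$ and satisfying all the assumptions of Qiu et al., on which Algorithm 2 with $\nu_t\equiv\frac13(T+b)^{-1/3}$ has*

$$\limsup_{T\to\infty}\ T^{1/6}\cdot\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t>0 .$$

## 6 Proofs

We allow any deterministic step sizes such that

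$$0<\nu_t\le\tfrac13\qquad\text{and, for Algorithm 2,}\qquad \nu_{t+1}^{-2}\le\nu_t^{-2}+12 .\tag{4}$$

Write $\Delta_t=q_t-\nabla F(z_t)$, $r_t=\|\omega_t-\omega^*(\theta_t)\|$ and $s_t=(u_t,v_t)$. We rescale the two steps and the gradient error as

$$X_t=\frac{\|u_t\|}{\sqrt\gamma},\qquad Y_t=\frac{\|v_t\|}{\sqrt\eta},\qquad D_t=\sqrt{X_t^2+Y_t^2},\qquad Z_t=\sqrt\eta\,\|\Delta_t\| .$$

Since $\gamma\le\eta$, we have $\|s_t\|\le\sqrt\eta\,D_t$. Inside the proofs we drop the index $t$ and write $\omega^*=\omega^*(\theta_t)$.

We use the quadratic Taylor bound for the $L$-smooth function $F$, and the following textbook inequalities for $y\in C$ and $w\in\Omega$:

$$\langle x-\mathcal P_C(x),\,y-\mathcal P_C(x)\rangle\le0,\tag{5}$$

$$F(\theta,w)\le J(\theta)-\tfrac\mu2\|\omega^*-w\|^2,\qquad \mu\|\omega^*-w\|^2\le\langle\nabla_\omega F(\theta,w),\,\omega^*-w\rangle .\tag{6}$$

Both parts of (6) follow from strong concavity and the optimality condition $\langle\nabla_\omega F(\theta,\omega^*),w-\omega^*\rangle\le0$.

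### 6.1 Descent on a Single Function

Define

$$H(\theta,\omega)=2J(\theta)-F(\theta,\omega)-J^* .$$

This function is nonnegative, because $J\ge F$ and $J\ge J^*$. The reason for the choice is that $J$ changes to first order like $F(\cdot,\omega)$, up to an error of size $Lr$. Thus $H$ changes as if its gradient were the descent-ascent field $(\nabla_\theta F,-\nabla_\omega F)$. The first lemma bounds the error. Both lemmas of this subsection hold for an arbitrary estimate $q_t$.

**Lemma 6.1.** $\ \sqrt\gamma\,Lr_t\le\frac12Y_t+\frac13Z_t$.

*Proof.* Put $h=\omega^*-(\omega+v)$. By (5), $\langle d-v/\eta,h\rangle\le0$. The second part of (6) therefore gives

$$\mu\|h\|^2\le\big\langle\nabla_\omega F(\theta,\omega+v)-d+v/\eta,\ h\big\rangle\le\big(L\|v\|+\|\Delta\|+\|v\|/\eta\big)\|h\| .$$

Since $r\le\|h\|+\|v\|$ and $\mu+L\le1/(2\eta)$, we obtain $\mu r\le(\frac32Y+Z)/\sqrt\eta$. Multiply by $\kappa\sqrt\gamma\le\sqrt\eta/3$. ∎

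**Lemma 6.2.** $\ H(z_{t+1})\le H(z_t)-\frac15\nu_tD_t^2+4\nu_tZ_t^2$.

*Proof.* Let $w=\omega^*(\theta_{t+1})$ and $\ell=\|w-\omega^*\|$, so that $\|w-\omega\|\le r+\ell$. Expand $J(\theta_{t+1})=F(\theta+\nu u,w)$ around $(\theta,w)$, use the first part of (6), and maximize over $\ell$:

$$\begin{aligned}J(\theta_{t+1})&\le J(\theta)-\tfrac\mu2\ell^2+\nu\langle\nabla_\theta F(z),u\rangle+\nu L(r+\ell)\|u\|+\tfrac L2\nu^2\|u\|^2\\&\le J(\theta)+\nu\langle\nabla_\theta F(z),u\rangle+\nu Lr\|u\|+\kappa L\nu^2\|u\|^2 .\end{aligned}$$

Smoothness also gives $F(z_{t+1})\ge F(z)+\nu\langle\nabla F(z),s\rangle-\frac L2\nu^2\|s\|^2$. Hence

$$\frac{H(z_{t+1})-H(z)}{\nu}\le\big\langle\nabla F(z),(u,-v)\big\rangle+2Lr\|u\|+\nu\Big(2\kappa L\|u\|^2+\frac L2\|s\|^2\Big).$$

We bound the three terms in turn.

- By (5), $\langle p,u\rangle\le-X^2$ and $\langle d,v\rangle\ge Y^2$. Since $\nabla F(z)=q-\Delta$, the first term is at most $-D^2+DZ$.
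- By Lemma 6.1, the second is at most $XY+\frac23XZ\le\frac12D^2+\frac23DZ$.
- By (3) and (4), the third is at most $\frac13\big(\frac1{18}+\frac18\big)D^2\le\frac1{10}D^2$.

Their sum is at most $-\frac25D^2+\frac53DZ\le-\frac15D^2+4Z^2$. ∎

### 6.2 The Gradient Error

Let $\mathbb E_t$ denote expectation given $\xi_0,\dots,\xi_t$. These samples determine $z_{t+1}$. Put $\lambda_t=\nu_t/c_t$, which equals $1/3$ for Algorithm 1 and $1/(6\nu_t)$ for Algorithm 2.

**Lemma 6.3.** *For both algorithms,*

$$\lambda_{t+1}\mathbb E_tZ_{t+1}^2\le(\lambda_t-\nu_t)Z_t^2+\tfrac1{48}\nu_tD_t^2+4\eta\sigma^2\nu_tc_t .$$

*Proof.* Note that $0<c\le1$, and let $\zeta(\cdot)=\nabla f(\cdot\,;\xi_{t+1})-\nabla F(\cdot)$. Both updates can be written as

$$\Delta_{t+1}=(1-c)(\Delta+\delta)+c\,\zeta(z_{t+1}),\qquad \delta=\begin{cases}\nabla F(z)-\nabla F(z_{t+1})&\text{(Algorithm 1)},\\ \zeta(z_{t+1})-\zeta(z)&\text{(Algorithm 2)}.\end{cases}$$

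Assumption 2 or Assumption 5, respectively, gives $\eta\,\mathbb E_t\|\delta\|^2\le\eta L^2\nu^2\|s\|^2\le\nu^2D^2/16$.

For Algorithm 1, $\delta$ is determined by the past and $\zeta(z_{t+1})$ is centered. Convexity gives $\|(1-c)(\Delta+\delta)\|^2\le(1-c)\|\Delta\|^2+\|\delta\|^2/c$, so

$$\mathbb E_tZ_{t+1}^2\le(1-c)Z^2+\frac{\nu^2D^2}{16c}+\eta\sigma^2c^2 .$$

Multiplying by $\lambda_{t+1}=\lambda=\nu/c=1/3$ proves the claim.

For Algorithm 2, both $\delta$ and $\zeta(z_{t+1})$ are centered, so their cross terms with $\Delta$ vanish. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ on the remainder,

$$\mathbb E_tZ_{t+1}^2\le(1-c)^2\Big(Z^2+\frac{\nu^2D^2}8\Big)+2\eta\sigma^2c^2 .$$

By (4), $\lambda_{t+1}\le\lambda\sqrt{1+2c}\le\lambda(1+c)$. Multiply these two bounds, and use $(1+c)(1-c)^2\le1-c$, $\lambda c=\nu$ and $\lambda\nu=1/6$. ∎

### 6.3 Proof of Theorems 4.1, 4.2, 5.1 and 5.2

Lemma 6.1 and $\gamma\le\eta/9$ give $\sqrt\gamma\,\mathfrak M_t\le X_t+\frac12Y_t+\frac23Z_t$. By Cauchy–Schwarz, $\gamma\mathfrak M_t^2\le2(D_t^2+Z_t^2)$.

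Set $Q_t=H(z_t)+5\lambda_tZ_t^2\ge0$. Add Lemma 6.2 to five times Lemma 6.3. Since $\frac15-\frac5{48}\ge\frac1{11}$,

$$\mathbb E_tQ_{t+1}+\tfrac1{11}\nu_t(D_t^2+Z_t^2)\le Q_t+20\eta\sigma^2\nu_tc_t .$$

Taking expectations and summing gives

$$\boxed{\ \sum_{t=0}^{T-1}\nu_t\,\mathbb E\,\mathfrak M_t^2\le B_T:=\frac{22}\gamma\Big(H(z_0)+5\eta\lambda_0\,\mathbb E\|\Delta_0\|^2+20\eta\sigma^2\sum_{t=0}^{T-1}\nu_tc_t\Big).\ }\tag{7}$$

Here $\mathbb E\|\Delta_0\|^2\le\sigma^2$. All four schedules are nonincreasing and satisfy (4): the increments of $\nu_t^{-2}$ are at most $6$ in Theorem 5.1 and at most $9$ in Theorem 5.2. Jensen's inequality now gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t\le\sqrt{\frac{B_T}{T\nu_T}} .$$

The four rates follow from the table below. Its entries use $\sum_{t<T}(t+b)^{-1}\le1+\log T$ and $\sum_{t\ge0}(t+b)^{-3/2}\le3$.

| Theorem | $\lambda_0$ at most | $\sum_{t<T}\nu_tc_t$ at most | Order of $T\nu_T$ |
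|---|---|---|---|
| 4.1 | $1/3$ | $\frac13(1+\log T)$ | $T^{1/2}$ |
| 4.2 | $1/3$ | $\frac13$ | $T^{1/2}$ |
| 5.1 | $b^{1/3}/2$ | $\frac29(1+\log T)$ | $T^{2/3}$ |
| 5.2 | $b^{1/2}/2$ | $\frac29(3+1)$ | $T^{2/3}$ |

This proves all four theorems. ∎

**Remark (Initialization).** The hidden constants differ from those of Qiu et al. In particular, (7) involves the initial dual gap $J(\theta_0)-F(z_0)$, where their bounds involve $r_0^2$.

For Algorithm 2 with their fixed step size, $\lambda_0$ has order $T^{1/3}$. Then (7) gives $O(T^{-1/6})$, which is sharp by Proposition 5.3. Their initial potential $S_0$ contains a term of the same kind, but the last step of their proof treats it as independent of $T$. If $q_0$ is instead an average of $\lceil T^{1/3}\rceil$ sample gradients, then (7) gives $O(T^{-1/3})$ with their step size unchanged.

## 7 Conclusions and Future Works

Both single-timescale algorithms are inexact descent methods for $2J-F$. Their guarantees follow from a projection error bound, a descent inequality and a variance estimate. Independence of the samples is used only in Lemma 6.3, so an extension to Markovian data could keep Section 6.1 unchanged.

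# Supplementary Material

## A Proof of Proposition 5.3

The convergence proofs do not depend on this section. In the example, the error in the first sample pushes the iterate over a hill, and the rest of the run is spent on a long, shallow slope.

**The problem.** For $k\ge3$, put

$$R_k=2^{2^k},\qquad g_k=\tfrac\gamma2R_k^{-1/2},\qquad I_k=[R_k/4,\ R_k^{3/2}] .$$

Let $J(0)=0$, and let $J'$ be a sum of trapezoidal bumps whose ramps have width one. For each $k$ there are two bumps: one has plateau value $1/4$ on $[R_k/10,R_k/5]$, and the other has plateau value $-g_k$ on $I_k$.

All supports are disjoint, so $|J'|\le1/4$ and $J'$ is $1$-Lipschitz. The positive bump has area at least $R_k/40$. The negative bump after it has area at most $\gamma R_k/2\le R_k/72$, because (3) gives $\gamma\le1/36$. Hence $J\ge0=J(0)$.

Take $\Theta=\Omega=\mathbb R$, $z_0=0$, and

$$f(\theta,\omega;\xi)=J(\theta)-\tfrac12\omega^2-\xi\theta,\qquad \xi\text{ uniform on }\{-1,1\}.$$

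Assumptions 1–5 hold with $L=\mu=\sigma=1$. Moreover, $J=\max_\omega F$ attains its minimum and every sample gradient is $1$-Lipschitz, as Qiu et al. require.

**The noise.** Write $R=R_k$, take $T=\lfloor(2R/\gamma)^3\rfloor$, and let $k\to\infty$. With $\nu=\frac13(T+b)^{-1/3}$ and $c=6\nu^2$,

$$\frac{\gamma\nu}c\sim R,\qquad \gamma\nu Tg_k\sim\tfrac23R^{3/2},\qquad \gamma\nu\sqrt T=o(R).$$

Algorithm 2 gives $p_t=J'(\theta_t)-y_t$, where $y_0=\xi_0$ and $y_{t+1}=(1-c)y_t+c\,\xi_{t+1}$. Therefore

$$\theta_t=W_t-\gamma\nu\sum_{j<t}J'(\theta_j),\qquad W_t:=\gamma\nu\sum_{j<t}y_j .$$

Put $S_j=\xi_1+\dots+\xi_j$. Solving the recursion for $y_t$ yields

$$W_t=\frac{\gamma\nu}c\big(1-(1-c)^t\big)\xi_0+\gamma\nu\sum_{j=1}^{t-1}c(1-c)^{t-1-j}S_j .$$

By independence and Kolmogorov's maximal inequality, the event

$$A=\Big\{\xi_0=1,\ \max_{1\le j\le T}|S_j|\le2\sqrt T\Big\}$$

has probability at least $3/8$. The weights $c(1-c)^{t-1-j}$ sum to at most one. Thus, uniformly on $A$ and for $t\le T$,

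$$W_t=R\big(1-(1-c)^t\big)+o(R).\tag{8}$$

**The trajectory.** Work on $A$ with $k$ large, and let $N=\lceil1/c\rceil=o(T)$. By (8) and $|J'|\le1/4$,

$$\big|\theta_N-(1-e^{-1})R\big|\le R/4+o(R).$$

So $\theta_N\in[R/3,R]\subset I_k$. Suppose that $\theta_N,\dots,\theta_{t-1}\in I_k$ for some $N<t\le T$. Then

$$\theta_t=\theta_N+(W_t-W_N)+\gamma\nu(t-N)g_k .$$

By (8), this lies between $R/3-o(R)$ and $2R+(\frac23+o(1))R^{3/2}$, and hence in $I_k$. By induction, $\theta_t\in I_k$ for all $N\le t\le T$.

Finally, $\mathfrak M_t\ge|p_t|+|J'(\theta_t)-p_t|\ge|J'(\theta_t)|$, so

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t\ge\frac38\Big(1-\frac NT\Big)g_k\sim\frac38\sqrt{\frac\gamma2}\;T^{-1/6}.$$

This proves the proposition. ∎
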